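\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Bet}{\mathcal{B}et\,}
\newcommand{\Ob}{\bigcirc}
\newcommand{\seq}{\Rightarrow}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\FCM}{\mathbf{F{+}(CM)}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HE}{\mathbf{HE}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ts}[1]{\|#1\|}
\newcommand{\ch}{\mathrm{ch}}

\title{Dyadic Obligations: Lower Bounds for Schematic Calculi without the Betterness Modality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds without the Betterness Modality}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The hypersequent calculus of Ciabattoni, Olivetti and Parent for \AA qvist's system $\E$ has the subformula property only up to an auxiliary modality $\Bet$. We study the cost of removing this modality in \emph{schematic} calculi, whose rules preserve theoremhood, have boundedly many premises, and handle context formulas in independent groups of bounded size. No logic between $\E$ and $\G$ has such a calculus with the subformula property. We then count the distinct modal formulas in proofs without nested modalities. With $\Bet$, an unnested theorem of $\E$ or $\FCM$ with $n$ modal subformulas needs at most $2n$. Without it, the worst case lies between $\Omega(n^2/\log n)$ and $O(n^2)$ for $\E$, and is $2^{\Theta(n)}$ for $\FCM$. The exponential lower bound holds for all logics between $\F$ and $\FCM$. For these it also excludes relaxing the subformula property by finitely many formula schemes of the original language.
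\end{abstract}

\section{Introduction}

Most norms apply only under certain conditions. Dyadic deontic logic therefore takes as basic the formula $\Ob(B/A)$, saying that $B$ is obligatory given $A$. In the preference semantics it is true when $B$ holds in the best $A$-worlds. \AA qvist's system $\E$ results if nothing is assumed about betterness, and increasingly strong assumptions lead to $\F$, $\FCM$ and $\G$ (see~\cite{Par21}).

Ciabattoni, Olivetti and Parent~\cite{COP} gave a cut-free hypersequent calculus $\HE$ for $\E$, and calculi for the stronger systems followed~\cite{COPRR,CT}. The rules of $\HE$ use a modality $\Bet$ (``in all better worlds'') that does not belong to the language of $\E$. Cut-elimination thus yields only a relaxed subformula property: for each antecedent $A$, a proof may contain $\Bet\neg A$. Other analytic calculi for preference-based conditionals pay a comparable price. They use an auxiliary modality~\cite{GGOP}, labels~\cite{GNO}, new structural connectives~\cite{GLOP}, or rules with unboundedly many premises~\cite{LP12,SPH}.

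We show that some such price has to be paid, and we estimate it. We work with \emph{schematic} calculi (Def.~\ref{def:pattern}), a format that covers the rules of $\HE$, cut, and the usual Hilbert and Gentzen rules for modal logics. No logic between $\E$ and $\G$ has a sound schematic calculus with the subformula property (Theorem~\ref{th:sub}). The next question is how many new formulas are needed. The table shows the worst-case number of distinct modal formulas in a proof of a theorem with $n$ modal subformulas, when neither contains nested modalities. The lower bounds hold for every sound schematic calculus, and the upper bounds for a suitable one.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\quad}|@{\quad}c@{\quad}|@{\quad}c@{\qquad}c}
 & with $\Bet$ & \multicolumn{2}{c}{without $\Bet$}\\
 & at most & at least & at most\\ \hline
$\E$ & $2n$ \cite{COP} & $\Omega(n^2/\log n)$ (Th.~\ref{th:E}) & $n^2+n$ (Prop.~\ref{pr:upper})\\
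$\FCM$ & $2n$ (Prop.~\ref{pr:upper}) & $2^{\Omega(n)}$ (Th.~\ref{th:F}) & $2^{O(n)}$ (Prop.~\ref{pr:upper})
\end{tabular}
\end{center}

The exponential bound is our main result. It holds for every logic between $\F$ and $\FCM$, and for formulas of size $O(n)$. Two features of the bounds deserve mention.
\begin{itemize}
\item Propositional reasoning is free. Cuts are allowed, and neither the number of inferences nor the length of the formulas is counted.
\item Nested modalities are allowed too, provided that a formula with $\nu$ separate nested parts is counted $2^\nu$ times (Def.~\ref{def:weight}). Consequently, between $\F$ and $\FCM$ no finite stock of definable connectives can do the work of $\Bet$ (Corollary~\ref{cor:schemes}).
\end{itemize}

The closest earlier results are of three kinds. Lellmann and Pattinson obtain limitative theorems for rules with context restrictions by translating rules into axioms~\cite{LP13,Lel}. Failures of interpolation exclude semi-analytic calculi for some non-normal conditional logics (see~\cite{GJK}). Hrube\v{s}~\cite{Hru} proves exponential lower bounds on the number of modal steps in Hilbert proofs. His bounds hold already for $\mathbf K$, which has a schematic calculus with the subformula property, so they concern a different resource. We know of no previous lower bound on the auxiliary formulas needed in \AA qvist's systems.

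\section{\AA qvist's systems}

\begin{definition}
The language $\cL$ is given by $A::=p\mid\neg A\mid A\to A\mid\Box A\mid\Ob(A/A)$. The other connectives are abbreviations; in particular $\top$ is $p\to p$. The \emph{size} of a formula is the number of nodes of its syntax tree.

The formulas $\Box A$ and $\Ob(B/A)$ are \emph{modal}; the latter is a \emph{conditional} with \emph{antecedent} $A$. A formula is \emph{global} if it is built from modal formulas by $\neg$ and $\to$, and \emph{flat} if no modality in it lies in the scope of another.
\end{definition}

\begin{definition}
A \emph{preference model} $(W,\succ,V)$ consists of a non-empty set of worlds, an arbitrary binary relation (``better than'') and a valuation. A world $x$ is a \emph{best $A$-world} if $A$ holds at $x$ and at no $y\succ x$. The formula $\Box A$ is true if $A$ holds at all worlds, and $\Ob(B/A)$ is true if $B$ holds at all best $A$-worlds.
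\end{definition}

Global formulas have the same value at all worlds. The auxiliary formula $\Bet A$, which is not in $\cL$, holds at $x$ if $A$ holds at every $y\succ x$. A world or truth assignment \emph{violates} $\Ob(B/A)$ if it satisfies $A$ but not $B$. We often use the following observations.
\begin{itemize}
\item If $A$ implies $C$ throughout a model, then a best $C$-world satisfying $A$ is a best $A$-world.
\item A \emph{looped} world, one with $x\succ x$, is never best.
\item In a disjoint union of finite chains, $\Ob(B/A)$ is true iff each chain \emph{respects} it, meaning that its topmost $A$-world, if there is one, satisfies $B$.
\end{itemize}

The system $\F$ extends $\E$ by (D$^\star$). The systems $\FCM$ and $\G$ extend $\F$ by (CM) and (Sp), respectively, and $\E\subseteq\F\subseteq\FCM\subseteq\G$.
\begin{align}
&\neg\Box\neg A\to\neg(\Ob(B/A)\wedge\Ob(\neg B/A))\tag{D$^\star$}\\
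&\Ob(B/A)\wedge\Ob(C/A)\to\Ob(C/A\wedge B)\tag{CM}\\
&\neg\Ob(\neg B/A)\wedge\Ob(B\to C/A)\to\Ob(C/A\wedge B)\tag{Sp}
\end{align}
By a \emph{logic} we mean a set $L\subseteq\cL$ that contains $\E$ and is closed under modus ponens. A \emph{model of $L$} is a preference model in which all members of $L$ hold everywhere. We need the following known facts.

\begin{theorem}[\cite{Par15,COP,Par21,Roz}]\label{th:known}
(i) The theorems of $\E$ are the formulas valid in all preference models. (ii) The theorems of $\FCM$ are the formulas valid in all finite models where $\succ$ is a strict partial order. (iii) Every finite ranked model ($x\succ y$ iff $r(x)>r(y)$, for some $r\colon W\to\mathbb N$) is a model of $\G$.
\end{theorem}

\section{Schematic calculi}

A \emph{hypersequent} $H$ is a finite multiset $\Gamma_1\seq\Delta_1\mid\dots\mid\Gamma_l\seq\Delta_l$ of sequents, its \emph{components}. As in~\cite{COP}, it is read as $I(H)=\bigvee_i\Box(\bigwedge\Gamma_i\to\bigvee\Delta_i)$. An \emph{inference} $H_1,\dots,H_m/H_0$ has $m\geq0$ premises and a conclusion.

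\begin{definition}\label{def:pattern}
An inference is a \emph{pattern of width $k$} if it has at most $k$ premises, and one can choose at most $k$ atoms (the \emph{parameters}) and partition the set of its formulas into \emph{groups} so that
\begin{enumerate}
\item the formulas of each group have total size at most $k$;
\item different groups share no atoms except parameters.
\end{enumerate}
The other atoms of a group are \emph{private} to it. A \emph{schematic calculus} is a possibly infinite set of patterns of a common width. Its proofs are built from substitution instances of these patterns, and a proof of $A$ is a proof of $\seq A$. The calculus is \emph{sound for $L$} if, for each such instance $H_1,\dots,H_m/H_0$, we have $I(H_0)\in L$ whenever $I(H_1),\dots,I(H_m)\in L$.
\end{definition}

There is no bound on the number of groups or components, and a formula may occur any number of times, anywhere in the pattern. A rule written with context variables gives one pattern for each shape of the context. Take for example the rule of $\HE$
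\[
\frac{G\mid\Gamma^\Box,\Gamma^O,\Gamma^{b\downarrow}\seq A}{G\mid\Gamma\seq\Delta,\Bet A}
\]
which keeps the boxes and conditionals of $\Gamma$ and strips $\Bet$ from its $\Bet$-formulas. Up to weakening, it amounts to a set of patterns whose groups have the forms $\{p\}$, $\{\Box p\}$, $\{\Ob(q/p)\}$ and $\{\Bet p,p\}$. Sequent calculi and Hilbert systems are the special cases with one component, and with one formula.

\emph{Unless $\Bet$ is mentioned, all calculi are in the language $\cL$.} The constants hidden in $O$ and $\Omega$ may depend on the width.

\begin{definition}\label{def:weight}
The \emph{modal formulas of a proof} are the distinct modal subformulas of the formulas in it. For a modal formula $M$, let $\nu(M)$ be the number of maximal occurrences of global formulas inside the argument(s) of $M$. The \emph{weight} of a proof is the sum of $2^{\nu(M)}$ over its modal formulas $M$.
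\end{definition}

If a proof is flat, that is, consists of flat formulas, its weight is just the number of its modal formulas. When $\Bet$ is present we include the $\Bet$-formulas in this number. A cut-free $\HE$ proof of a formula with $n$ modal subformulas then has at most $2n$ modal formulas.

\subsection*{Upper bounds}

We first record what can be achieved, using standard techniques. Below, $\Theta$ and $\Lambda$ range over multisets of boxes and conditionals. Let $\mathbf S$ be propositional LK, including cut, with the two rules on the left, and consider the rule $(\Ob)$:
\[
\frac{\Gamma,A\seq\Delta}{\Gamma,\Box A\seq\Delta}
\quad\;
\frac{\Theta\seq\Lambda,A}{\Theta\seq\Lambda,\Box A}
\quad\;
\frac{\Theta,C,\{A_i\to B_i\}_{i\leq m}\seq\Lambda,D}
{\Theta,\{\Ob(B_i/A_i),\Box(A_i\to C)\}_{i\leq m}\seq\Lambda,\Ob(D/C)}\,(\Ob)
\]
Here $m\geq 0$. The rule $(\Ob)$ is schematic, with $C,D$ as parameters and one group for each $i$. All these rules preserve validity in any given model, so they are sound for every logic.

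Let $\mathbf S_{\Bet}$ extend $\mathbf S$ by the axiom $\Ob(B/A),A,\Bet\neg A\seq B$ and the rules
\[
\frac{\Theta,A,\Bet\neg A\seq\Lambda,B}{\Theta\seq\Lambda,\Ob(B/A)}
\qquad
\frac{\Theta,\Sigma,\Bet\Sigma,\Bet C\seq\Lambda,C}{\Theta,\Bet\Sigma\seq\Lambda,\Bet C}\,(\mathrm{GL})
\]
This calculus is schematic and preserves validity over finite strict partial orders. It is a variant of the modal treatments in~\cite{GGOP,CT}, included for comparison.

\begin{proposition}\label{pr:upper}
Let $A\in\cL$ have $n$ modal subformulas.
\begin{enumerate}
\item[(a)] If $A\in\E$, it has a proof in $\mathbf S+(\Ob)$ with at most $n^2+n$ modal formulas.
\item[(b)] If $A\in\FCM$, it has a proof in $\mathbf S+(\Ob)+(\mathrm D^\star)+(\mathrm{CM})$ with $2^{O(n)}$ modal formulas.
\item[(c)] If $A\in\FCM$, it has a proof in $\mathbf S_{\Bet}$ with at most $2n$ modal formulas.
\end{enumerate}
If $A$ is flat, so are these proofs.
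\end{proposition}

\begin{proof}
We argue as for analytic cut in S5 (cf.~\cite{Tak}). Let $\Phi$ consist of the atoms and modal subformulas of $A$, and of the further formulas listed in each case below. ``Provable'' will mean provable using only Boolean combinations of members of $\Phi$.

Call a truth assignment to $\Phi$ \emph{consistent} if the sequent with its true formulas on the left and its false formulas on the right is unprovable. By propositional reasoning with cut, a sequent is provable iff it holds under all consistent assignments. Suppose that $\seq A$ is unprovable, and fix a consistent assignment falsifying $A$. Let $\Theta$ and $\Lambda$ be its true and its false boxes and conditionals, and let $X$ be the set of consistent assignments that agree with it on these. Then
\begin{equation}\label{eq:X}
\Theta,\Gamma\seq\Lambda,\Delta\text{ is provable iff }\Gamma\seq\Delta\text{ holds throughout }X.
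\end{equation}
By the rules for $\Box$, a formula $\Box B\in\Phi$ is in $\Theta$ iff $B$ holds throughout $X$.

It suffices to build a model of the right kind whose worlds carry exactly the assignments in $X$, possibly repeated, and which gives the conditionals of $A$ their prescribed values when their arguments are evaluated by these assignments. An induction on subformulas then shows that $A$ fails in it.

In cases (a) and (b), the rule $(\Ob)$ and (\ref{eq:X}) give the following, provided the modal formulas involved are in $\Phi$:
\begin{quote}
$(\dagger)$ Let $J\subseteq\Theta$ be a set of conditionals whose antecedents imply $C$ throughout $X$. If each $x\in X$ that violates $\Ob(D/C)$ violates a member of $J$, then $\Ob(D/C)\in\Theta$.
\end{quote}

(a) Put $\Box(C'\to C)$ in $\Phi$ for all antecedents $C,C'$ in $A$. Make each member of $X$ a looped world. For each $\Ob(D/C)\in\Lambda$, let $J$ be the set of all conditionals in $\Theta$ whose antecedents imply $C$ throughout $X$. By $(\dagger)$, some $x$ violates $\Ob(D/C)$ and no member of $J$. Add an unlooped copy of $x$, whose better worlds are the looped worlds falsifying $C$. This copy refutes $\Ob(D/C)$. A conditional in $\Theta$ that it violates is outside $J$, so its antecedent holds in a better world.

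(b) Let $\Psi$ contain one disjunction for each non-empty set of antecedents in $A$, and the conjunction of each such disjunction with each antecedent. Put in $\Phi$ the formulas $\Box\neg P$, $\Box(P'\to P)$, $\Ob(B/P)$ and $\Ob(\neg B/P)$, for $P,P'\in\Psi$ and $B$ an argument of a conditional in $A$.

We build chains from the top down (cf.~\cite{Roz}) and take their disjoint union. At any stage, let $J$ be the set of conditionals of $A$ that are in $\Theta$ and whose antecedents hold nowhere in the current chain. Call $x\in X$ \emph{allowed} if it violates no member of $J$. We only append allowed assignments, so the true conditionals of $A$ are respected.

For the first chain, append allowed assignments that make $J$ smaller, as long as possible. Suppose $J\neq\emptyset$ at the end, and let $P$ be the disjunction of its antecedents. No allowed assignment satisfies $P$, so $(\dagger)$ puts both $\Ob(B/P)$ and $\Ob(\neg B/P)$ in $\Theta$. By (D$^\star$), $P$ is false throughout $X$. Thus all members of $X$ are now allowed, and we append them.

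For each conditional $\Ob(D/C)$ of $A$ in $\Lambda$, start a new chain in the same way, using only assignments that falsify $C$. When this stops, let $P$ be the disjunction of $C$ and the antecedents in $J$. Every allowed assignment satisfying $P$ satisfies $C$. If all of them satisfied $D$, then $\Theta$ would contain $\Ob(C/P)$ and $\Ob(D/P)$ by $(\dagger)$, hence $\Ob(D/P\wedge C)$ by (CM), and hence $\Ob(D/C)$ by $(\dagger)$. So one of them violates $\Ob(D/C)$, and we append it.

(c) Put $\Bet\neg C$ in $\Phi$ for each antecedent $C$ in $A$. For $x,y\in X$ let $y\succ x$ iff $B$ and $\Bet B$ hold at $y$ for each $\Bet B\in\Phi$ true at $x$, and some $\Bet$-formula true at $y$ is false at $x$. This is a strict partial order. By (GL) and (\ref{eq:X}), if $\Bet B$ is false at $x$ then $B$ is false at some $y\succ x$. So $\Bet$ has its intended meaning. By the axiom and the rule for conditionals, $\Ob(D/C)\in\Theta$ iff $C\wedge\Bet\neg C\to D$ holds throughout $X$, as required.\qed
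\end{proof}

\section{Failure of the subformula property}

\paragraph{Proof idea:}
All our lower bounds evaluate a given proof in a structure that assigns truth values to conditionals by decree, and falsifies the end formula. To reach a contradiction we show that each inference preserves truth. For this we pass from the inference to its pattern, and build a genuine preference model for the pattern. Since groups share only parameters, a world of this model can imitate different points in different groups. The premises remain true there, because at any point each of them depends on a single formula.

\begin{definition}
A \emph{quasi-model} $Q=(X,V,T)$ consists of a finite non-empty set of \emph{points}, a valuation, and a set $T$ of pairs $(Y/S)$ of subsets of $X$. Truth sets $\ts A\subseteq X$ are defined as in preference models, except that $\Ob(B/A)$ is true, at every point, iff $(\ts B/\ts A)\in T$. A point \emph{violates} $(Y/S)$ if it lies in $S\setminus Y$. A hypersequent is \emph{true in $Q$} if one of its components holds at all points.
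\end{definition}

Fix $Q$, a pattern $\pi$ of width $k$, and a substitution $\sigma$ such that the premises of $\sigma\pi$ are true in $Q$. For a subformula $C$ of $\pi$ write $[C]=\ts{\sigma C}$. Call a modal subformula $M$ of $\pi$ \emph{true} or \emph{false} according to the value of $\sigma M$ in $Q$.

A \emph{state} is a truth assignment to the atoms of $\pi$. We extend it to all subformulas of $\pi$ by giving the modal ones the values just defined. Each point $x$ yields a state $\hat x$, with $\hat x(C)=1$ iff $x\in[C]$.

In each premise of $\pi$ fix a component that holds under all $\hat x$. For each $x$, fix in that component a formula responsible for this: one on the left that is false under $\hat x$, or one on the right that is true. The groups of these formulas are \emph{critical for $x$}. There are at most $k$ of them.

\begin{definition}
A state $s$ is \emph{safe} if
\begin{enumerate}
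\item[(S1)] $s(C)=1$ for every true subformula $\Box C$ of $\pi$;
\item[(S2)] for some point $x$, it agrees with $\hat x$ on all atoms of the groups critical for $x$.
\end{enumerate}
A \emph{realization} of $\sigma\pi$ is a preference model whose worlds carry safe states as their valuations, such that
\begin{enumerate}
\item[(R1)] each $\hat x$ is carried by some world;
\item[(R2)] a conditional $\Ob(B/A)$ of $\pi$ is true iff, among the worlds whose states satisfy $A$, all best ones have states satisfying $B$.
\end{enumerate}
\end{definition}
Note that the states $\hat x$ are safe.

\begin{lemma}\label{lem:transfer}
Let $\cD$ be a proof in a schematic calculus sound for $L$. Suppose that each inference of $\cD$ whose premises are true in $Q$ has a realization that is a model of $L$. Then the end hypersequent of $\cD$ is true in $Q$.
\end{lemma}

\begin{proof}
By induction on $\cD$. Consider an inference $\sigma\pi$ with true premises, where $\pi$ is $H_1,\dots,H_m/H_0$, and let $N$ be its realization. By (S1), (R1) and (R2), an induction on subformulas shows that each world of $N$ satisfies the same subformulas of $\pi$ as its state. By (S2), the chosen components of the premises hold at all worlds. Hence $P=\bigwedge_{i=1}^m I(H_i)$ is true in $N$.

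We use L\"owenheim's substitution, familiar from unification in discriminator varieties~\cite{Bur}:
\[
\rho(p)=(P\wedge p)\vee(\neg P\wedge\sigma p).
\]
In any preference model $P$ has the same value at all worlds. If it is true, each formula $\rho C$ is equivalent there to $C$, and otherwise to $\sigma C$. So $\sigma P\to\rho P$ is valid, and belongs to $\E$. The premises of $\sigma\pi$ are provable, so $\sigma P\in L$, and hence $\rho P\in L$.

Soundness, applied to the instance $\rho\pi$, gives $I(\rho H_0)\in L$. This formula is therefore true in $N$, and so is $I(H_0)$, since $P$ is true in $N$. By (R1), some component of $H_0$ holds under all $\hat x$. This means that $\sigma H_0$ is true in $Q$.\qed
\end{proof}

For a non-empty $R\subseteq\{1,\dots,n\}$ put
\[
C_R=\bigvee_{i\in R}p_i,\qquad D_R=\bigwedge_{i\in R}(p_i\to q_i).
\]
The formula $\bigwedge_{i\leq n}\Ob(q_i/p_i)\to\Ob(D_R/C_R)$ is in $\E$, since for $i\in R$ a best $C_R$-world satisfying $p_i$ is a best $p_i$-world. Let $X_n$ be the set of all truth assignments to $p_1,q_1,\dots,p_n,q_n$, with the evident valuation and all other atoms false. Let $u_i\in X_n$ make only $p_i$ true.

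\begin{theorem}\label{th:sub}
Let $\E\subseteq L\subseteq\G$. For every schematic calculus sound for $L$ there is a flat $A\in\E$ such that every proof of $A$ has a modal formula that is not a subformula of $A$.
\end{theorem}

\begin{proof}
Let $k$ be the width, $n>k+k^2+2^{k+1}$ and $R=\{1,\dots,n\}$. Write $M=\Ob(D_R/C_R)$, and let $A$ be $\bigwedge_i\Ob(q_i/p_i)\to M$. Let $Q$ be the quasi-model on $X_n$ in which $T$ consists of the pairs $(\ts{q_i}/\ts{p_i})$. Then $A$ is false in $Q$.

Suppose that $A$ has a proof with no other modal formulas than its own. We realize each of its inferences $\sigma\pi$ with true premises by a finite ranked model, which contradicts Lemma~\ref{lem:transfer}. Each modal subformula of $\pi$ is either mapped to $M$, or is $\Ob(y/z)$ for atoms $y,z$ with $\sigma y=q_j$ and $\sigma z=p_j$ for some $j$.

Let $g\in X_n$ make all $p_j$ false and all $q_j$ true. By the choice of $n$ there is an $i$ such that $p_i$
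\begin{itemize}
\item is not the image of a parameter, or of an atom in a group critical for $g$;
\item does not occur at depth at most $k$ in $M$.
\end{itemize}
Obtain $s$ from $\hat g$ by making true all atoms $z$ with $\sigma z=p_i$. Then $s$ is safe. Form a model with three ranks: $s$ on top, then $\hat u_i$ and the $\hat x$ with $x\in\ts{D_R}$, and then the remaining $\hat x$.

We check (R2). For a conditional mapped to $\Ob(q_i/p_i)$, the only best antecedent world is $s$, which satisfies the consequent. For one mapped to $\Ob(q_j/p_j)$ with $j\neq i$, the best antecedent worlds are the $\hat x$ with $x\in\ts{D_R\wedge p_j}$, and these satisfy the consequent. A conditional mapped to $M$ contains none of the changed atoms, so $s$ falsifies its antecedent. It is therefore refuted by $\hat u_i$.\qed
\end{proof}

\section{A nearly quadratic bound for $\E$}

To deal with arbitrary auxiliary formulas we must choose $T$ after seeing the proof. The next lemma lists, before $T$ is chosen, the sets that the patterns can inspect.

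\begin{lemma}\label{lem:sets}
Fix $X$, $V$, and a proof $\cD$ of weight $w\geq1$ in a calculus of width $k$. There are
\begin{itemize}
\item a family $\cS$ of subsets of $X$, containing $\emptyset$ and $X$,
\item a set $\cC$ of pairs of members of $\cS$,
\item a set $\cE$ of correct equations $S=X\setminus S'$ or $S=(X\setminus S')\cup S''$ between members of $\cS$,
\end{itemize}
each of cardinality $O(w)$, such that in every quasi-model $(X,V,T)$:
\begin{enumerate}
\item[(a)] $(\ts B/\ts A)\in\cC$ for each conditional $\Ob(B/A)$ of $\cD$;
\item[(b)] if $\sigma\pi$ is an inference of $\cD$ and $C$ occurs in the scope of a modality in $\pi$, then $[C]\in\cS$; if moreover $C$ is a negation or an implication, $\cE$ contains the equation that computes $[C]$ from the sets of its immediate subformulas.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a modal formula $M$ of $\cD$ and one of the $2^{\nu(M)}$ ways of assigning $\emptyset$ or $X$ to the maximal global occurrences in its arguments. This determines a subset of $X$ at every position of the arguments that is not strictly inside such an occurrence. Put in $\cS$ the sets at depth at most $k$ in $M$, and in $\cE$ the equations linking these positions. If $M$ is a conditional, put the pair of sets of its arguments in $\cC$. Do this for all $M$ and all assignments. Finally add $\emptyset$, $X$ and the six equations expressing the truth tables of $\neg$ and $\to$.

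The bounds and (a) are clear. For (b), let $M'$ be the innermost modal formula of $\pi$ that properly contains the occurrence of $C$. Then $\sigma C$ lies at depth less than $k$ in $\sigma M'$, and is reached from an argument through $\neg$ and $\to$ only. If $\sigma C$ is global, the last additions suffice. Otherwise it lies outside the maximal global occurrences, and we use the values that the quasi-model gives to those.\qed
\end{proof}

Given $Q$ and $\sigma\pi$, call a parameter \emph{visible} if it occurs in the scope of a modality in $\pi$. Two points are in the same \emph{class} if their states agree on the visible parameters. There are at most $2^k$ classes. Each is an intersection of at most $k$ members of $\cS$ or complements of members.

\begin{theorem}\label{th:E}
For every schematic calculus sound for $\E$ and every $n\geq2$, there is a flat theorem of $\E$ with at most $2n$ modal subformulas all of whose proofs have weight $\Omega(n^2/\log n)$.
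\end{theorem}

\begin{proof}
For non-empty sets $R_1,\dots,R_n\subseteq\{1,\dots,n\}$ consider the theorem
\begin{equation}\label{eq:hardE}
\bigwedge_{i\leq n}\Ob(q_i/p_i)\to\bigwedge_{j\leq n}\Ob(D_{R_j}/C_{R_j}).
\end{equation}
Let $\cD$ be a proof of it of weight $w$; note that $w\geq n$. We show that $R_1,\dots,R_n$ can be recovered from $O(w\log w)$ bits. As there are $(2^n-1)^n$ choices of these sets, for one of them every proof has $w\log w=\Omega(n^2)$, and the claim follows.

\smallskip\noindent\emph{The quasi-model.}
Apply Lemma~\ref{lem:sets} with $X=X_n$. A \emph{pseudo-point} is a map $h\colon\cS\to\{0,1\}$ with $h(\emptyset)=0$ and $h(X)=1$ that satisfies the equations in $\cE$, read as Boolean equations. Each point gives a pseudo-point, by membership.

A \emph{term} is a Boolean function of the values $h(S)$ for at most $K=k+k(1+k2^k)$ specified sets $S\in\cS$. Write $S\vdash f$ if every pseudo-point with $h(S)=1$ satisfies the term $f$. Let $T$ be the least subset of $\cC$ that contains the pairs $(\ts{q_i}/\ts{p_i})$ and is closed under the following rule:
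\begin{quote}
Add $(Y/S)\in\cC$ if there is a term $f$ such that all points satisfying $f$ lie in $S$, and each point violating $(Y/S)$ violates some $(Y'/S')\in T$ with $S'\vdash f$.
\end{quote}
Let $Q=(X,V,T)$.

\smallskip\noindent\emph{Realizations.}
Let $\sigma\pi$ be an inference of $\cD$ with true premises. Start with a looped world $\hat x$ for each $x\in X$. For each false conditional $\Ob(D/C)$ of $\pi$, occurring in a group $e_0$, we add further worlds as follows.

In each class not contained in $[C]$, choose a \emph{representative} outside $[C]$. Call a group \emph{special} if it is $e_0$ or is critical for a representative. There are at most $1+k2^k$ special groups. Let $f$ be the term satisfied by $h$ iff one of the following holds:
\begin{itemize}
\item there is no representative $g$ with $\hat g(z)=h([z])$ for all visible parameters $z$;
\item $h([A])=1$ for some antecedent $A$ in a special group with $[A]\subseteq[C]$.
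\end{itemize}
All points satisfying $f$ lie in $[C]$. Since $([D]/[C])\in\cC\setminus T$, some point $x$ violates this pair and violates no $(Y'/S')\in T$ with $S'\vdash f$. Add an unlooped world carrying $\hat x$, the \emph{witness} for $\Ob(D/C)$.

Let $\Ob(B/A)$ be a true conditional of $\pi$ violated by $\hat x$, occurring in a group $e$. Then $[A]\not\vdash f$. We find a safe state $s$ with $s(A)=1$ and $s(C)=0$.
\begin{itemize}
\item If $e$ is special, then $[A]\not\subseteq[C]$ by the definition of $f$. Take $s=\hat y$ for some $y\in[A]\setminus[C]$.
\item Otherwise take a pseudo-point $h$ with $h([A])=1$ that falsifies $f$, and a representative $g$ that agrees with $h$ on the visible parameters. Obtain $s$ from $\hat g$ by setting $s(z)=h([z])$ for the private atoms $z$ of $e$ that occur under a modality. By Lemma~\ref{lem:sets}(b) and induction, $s(C')=h([C'])$ for each $C'$ in the scope of a modality in $e$. Hence $s(A)=1$, and (S1) holds for the boxes of $e$ because $h(X)=1$. On all other groups, including $e_0$ and those critical for $g$, the state $s$ agrees with $\hat g$. So $s$ is safe and $s(C)=0$.
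\end{itemize}
Add a looped world carrying $s$, and make it better than the witness. Do this for every such $\Ob(B/A)$.

In the resulting model each false conditional is refuted by its witness. Only witnesses can be best, and a witness that violates a true conditional has a better world satisfying its antecedent. So we have a realization. By Lemma~\ref{lem:transfer}, formula (\ref{eq:hardE}) is true in $Q$. Hence $T$ contains all the pairs $(\ts{D_{R_j}}/\ts{C_{R_j}})$.

\smallskip\noindent\emph{Decoding.}
Generate $T$ one pair at a time, and record the term $f$ used for each added pair $(Y/S)$. Call a pseudo-point $h$ \emph{regular} if, for each such record, $h(S)=1$ whenever $h$ satisfies $f$. Points are regular. We claim that
\[
i\in R_j\quad\text{iff}\quad\text{every regular $h$ with $h(\ts{p_i})=1$ has $h(\ts{C_{R_j}})=1$.}
\]
From right to left, use the point $u_i$. Conversely, let $h$ be regular with $h(\ts{p_i})=1$. We show by induction on the generation of $T$ that $h(S)=1$ whenever $u_i$ violates $(Y/S)\in T$. The only initial pair violated by $u_i$ is $(\ts{q_i}/\ts{p_i})$. If $(Y/S)$ was added with the term $f$, then $u_i$ violates an earlier pair $(Y'/S')$ with $S'\vdash f$. So $h(S')=1$, $h$ satisfies $f$, and $h(S)=1$. If $i\in R_j$ then $u_i$ violates $(\ts{D_{R_j}}/\ts{C_{R_j}})$, and the claim follows.

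Now number the members of $\cS$. The right-hand side of the claim depends only on $|\cS|$, on the equations and records written in terms of these numbers, and on the numbers of $\emptyset$, $X$, the $\ts{p_i}$ and the $\ts{C_{R_j}}$. These are $O(w)$ items of $O(\log w)$ bits each.\qed
\end{proof}

The parameter here is the number of modal subformulas; the size of (\ref{eq:hardE}) can be quadratic in $n$. The theorem shows that attaching boundedly many flat $\cL$-formulas to each conditional, in the way $\HE$ attaches $\Bet\neg A$, can never be enough.

\section{An exponential bound for $\F$ and $\FCM$}

\paragraph{Proof idea:}
Think of the vertices of a graph as alternatives, and suppose that each vertex is forbidden when it is offered together with its neighbours. Then no vertex is best overall, against (D$^\star$). In an expander this cannot be detected from small sets of vertices: in each of them we may declare best the vertices that border on the large component of the rest. This is a haven in the sense of Seymour and Thomas~\cite{ST}. We then give each vertex two names and select one at random, so that a proof of small weight cannot name a large set of vertices without including many irrelevant points. Expanders, and the passage from width to size by random choices, are familiar from lower bounds for resolution (see~\cite{BW}).

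\smallskip
There is an $\eta>0$ such that, for all large even $n$, some cubic graph on $n$ vertices has at least $\eta|Y|$ edges leaving each set $Y$ of at most $n/2$ vertices~\cite{Bol}. Fix such a graph, with vertex set $U$; it is connected. Fix also $0<\varepsilon<\eta/(3+\eta)$.

If all components left after deleting a set $Z$ of vertices have at most $n/2$ vertices, then $\eta(n-|Z|)\leq3|Z|$. So for $|Z|\leq\varepsilon n$ there is a unique component $\beta(Z)$ with more than $n/2$ vertices. Clearly
\begin{equation}\label{eq:haven}
Z\subseteq Z'\text{ and }|Z'|\leq\varepsilon n\quad\text{imply}\quad\beta(Z')\subseteq\beta(Z).
\end{equation}

Take atoms $p_{v,0},p_{v,1}$ for $v\in U$, and let $N[v]$ consist of $v$ and its three neighbours. For $\gamma\colon N[v]\to\{0,1\}$ put
\[
B_{v,1}=\Ob(\neg p_{v,1}/\top),\qquad B_{v,0}=\neg B_{v,1},\qquad
K_{v,\gamma}=\Ob\Big(\neg p_{v,\gamma(v)}\Big/\bigvee_{u\in N[v]}p_{u,\gamma(u)}\Big).
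\]
Fix a vertex $v_0$, and let $A_n$ be the formula
\[
\bigwedge_{v\in U}\ \bigwedge_{\gamma\colon N[v]\to\{0,1\}}
\Big(\bigwedge_{u\in N[v]}B_{u,\gamma(u)}\to K_{v,\gamma}\Big)
\ \to\ (\Box\neg p_{v_0,0}\vee\Box\neg p_{v_0,1}).
\]
It is flat and has size $O(n)$. For $\alpha\colon U\to\{0,1\}$ we write $K_{v,\alpha}$ for the conditional given by the restriction of $\alpha$ to $N[v]$.

\begin{lemma}
$A_n$ is a theorem of $\F$.
\end{lemma}

\begin{proof}
For $\alpha\colon U\to\{0,1\}$ let $P_\alpha=\bigvee_v p_{v,\alpha(v)}$. By Theorem~\ref{th:known}(i) it suffices to verify $A_n$ in each model that satisfies, for every $\alpha$, a fixed instance of (D$^\star$) with antecedent $P_\alpha$.

Assume the left-hand side of $A_n$, and let $\alpha(v)$ be the truth value of $B_{v,1}$. Then all $K_{v,\alpha}$ are true. A best $P_\alpha$-world would satisfy some $p_{v,\alpha(v)}$ and be best for the antecedent of $K_{v,\alpha}$, which is impossible. So there is none, and (D$^\star$) gives $\Box\neg P_\alpha$. Hence $\Box\neg p_{v_0,\alpha(v_0)}$ is true.\qed
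\end{proof}

\begin{theorem}\label{th:F}
Let $\F\subseteq L\subseteq\FCM$. In every schematic calculus sound for $L$, all proofs of $A_n$ have weight $2^{\Omega(n)}$. In particular, flat proofs of $A_n$ contain $2^{\Omega(n)}$ distinct modal formulas.
\end{theorem}

\begin{proof}
Let $k$ be the width, and let $\cD$ be a proof of $A_n$ of weight $w$. Put
\[
\kappa=1+2^k+k^22^k+k,\qquad \tau=\lfloor\varepsilon n/(4\kappa)\rfloor,
\]
with $n$ so large that $\tau\geq1$. Let $X=U\times\{0,1\}$. Make $p_{v,b}$ true only at $(v,b)$, and all other atoms false. Take $\cS$ from Lemma~\ref{lem:sets}. We derive a contradiction from the assumption
\begin{equation}\label{eq:small}
(2|\cS|)^k<\exp(\tau/2).
\end{equation}
Since $|\cS|=O(w)$, this proves the theorem.

\smallskip\noindent\emph{Choosing the names.}
Given $\alpha\colon U\to\{0,1\}$, identify the point $(v,\alpha(v))$ with the vertex $v$, and call the other $n$ points \emph{free}. A subset of $X$ is \emph{thin} if it has fewer than $\tau$ free points. A \emph{cell} is an intersection of at most $k$ members of $\cS$ or complements of members. The cells do not depend on $\alpha$, and there are at most $(2|\cS|)^k$ of them.

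Choose $\alpha$ uniformly at random, and let $S$ be a cell with $|S|\geq4\tau$. The number of its free points has mean $|S|/2$, and is a constant plus a sum of at most $|S|$ independent fair bits. If $S$ is thin, this number is below $|S|/4$. By Hoeffding's inequality this has probability at most $\exp(-|S|/8)\leq\exp(-\tau/2)$. By (\ref{eq:small}) we can therefore fix $\alpha$ so that
\begin{equation}\label{eq:thin}
\text{every thin cell has fewer than $4\tau$ points.}
\end{equation}
A union $Z$ of at most $\kappa$ thin cells then has at most $\varepsilon n$ points. We write $\beta(Z)$ for $\beta$ of the set of vertices in $Z$.

\smallskip\noindent\emph{The quasi-model.}
For $S\in\cS$, let $\ch(S)$ consist of
\begin{itemize}
\item the free points of $S$, and
\item if $S$ is thin, the vertices in $S$ that have a neighbour in $\beta(S)$.
\end{itemize}
Let $T=\{(Y/S):S\in\cS,\ \ch(S)\subseteq Y\}$ and $Q=(X,V,T)$. Note that a free point violates no pair in $T$.

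As $X$ is not thin, $\ch(X)$ is the set of free points. So $B_{v,b}$ is true in $Q$ iff $b=\alpha(v)$. The antecedent of $K_{v,\alpha}$ has the truth set $N[v]\in\cS$. Since $v$ has no neighbour outside this set, $v\notin\ch(N[v])$, and $K_{v,\alpha}$ is true. Both boxes in $A_n$ are false. Hence $A_n$ is false in $Q$.

Let $\sigma\pi$ be an inference of $\cD$ with true premises. We realize it by a disjoint union of finitely many finite chains. This is a model of $L$ by Theorem~\ref{th:known}(ii), so Lemma~\ref{lem:transfer} gives the contradiction. We need chains of safe states, each respecting all true conditionals of $\pi$, of two kinds:
\begin{enumerate}
\item[(1)] for each $x\in X$, a chain containing $\hat x$;
\item[(2)] for each false conditional $\Ob(D/C)$ of $\pi$, a chain that does not respect it.
\end{enumerate}
In case (1) put $S_0=\emptyset$. In case (2) put $S_0=[C]$ and choose $x\in\ch([C])\setminus[D]$. If $x$ is free, the chain consisting of $\hat x$ alone will do. So let $x$ be a vertex. In both cases $S_0$ is then a thin cell, and $x$ has a neighbour in $\beta(S_0)$.

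\smallskip\noindent\emph{Building the chain.}
In each class that has a free point outside $S_0$, choose such a point as its \emph{representative}. A class without a representative has all its free points in $S_0$, so it is a thin cell. Call a group \emph{special} if it is critical for a representative. There are at most $k2^k$ special groups.

For a group $e$, let $Z_e$ be the union of the thin sets $[A]$ such that $A$ is the antecedent of a conditional occurring in $e$. Let $Z$ be the union of $S_0$, the classes without a representative, and the sets $Z_e$ for special $e$. For every $e$, the set $Z\cup Z_e$ is a union of at most $\kappa$ thin cells. By (\ref{eq:thin}) and (\ref{eq:haven}),
\[
\beta(Z\cup Z_e)\subseteq\beta(Z)\subseteq\beta(S_0).
\]
Choose a walk $x=x_0,x_1,\dots,x_l$ with $l\geq 1$, $x_1,\dots,x_l\in\beta(S_0)$ and $x_l\in\beta(Z)$. For each non-special group $e$, choose a continuation of this walk that stays in $\beta(Z)$ and ends in $\beta(Z\cup Z_e)$. For special $e$ take the empty continuation. Call the result the \emph{walk of $e$}. It always ends in $\beta(Z\cup Z_e)$.

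Let $y$ be a vertex of the continuation for a non-special $e$. Since $y\notin Z$, its class has a representative $g$. Obtain the state $y^e$ from $\hat g$ by giving the private atoms of $e$ their values under $\hat y$. Then $y^e$ agrees
\begin{itemize}
\item with $\hat y$ on every formula in the scope of a modality in $e$, because $y$ and $g$ are in the same class;
\item with $\hat g$ on all other groups.
\end{itemize}
This gives (S1). It also gives (S2), as $e$ is not critical for $g$. So $y^e$ is safe.

The chain consists of three segments, listed from bottom to top:
\begin{enumerate}
\item[(i)] $\hat x_0,\hat x_1,\dots,\hat x_l$;
\item[(ii)] for each non-special group $e$ in turn, the states $y^e$ in the order of its continuation;
\item[(iii)] the states $\hat g$ for all free points $g\notin S_0$.
\end{enumerate}

\smallskip\noindent\emph{Checking the chain.}
In case (2), each state above $\hat x_0$ agrees on $C$ with the state of a point outside $S_0=[C]$. So $\hat x_0$ is the topmost state satisfying $C$, and it falsifies $D$, as required.

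It remains to show that the chain respects each true conditional $\Ob(B/A)$ of $\pi$. Let it occur in the group $e$; we have $\ch([A])\subseteq[B]$. On $A$ and $B$, the states of segment (i) and the states $y^e$ behave like the successive vertices of the walk of $e$. All other states behave like free points. Consider the topmost state satisfying $A$, if there is one.

If it behaves like a free point, it satisfies $B$. This is always the case when $[A]$ is not thin. Indeed, $[A]$ then has more free points than $S_0$, so the topmost $A$-state lies in segment (iii).

Otherwise $[A]$ is thin, and the state behaves like the last vertex $v$ of the walk of $e$ that lies in $[A]$. Since $[A]\subseteq Z_e$, this walk ends in $\beta(Z\cup Z_e)\subseteq\beta([A])$. The part of the walk after $v$ is thus non-empty, avoids $[A]$, and ends in $\beta([A])$. Hence it lies entirely in $\beta([A])$. So $v$ has a neighbour in $\beta([A])$, and $v\in\ch([A])\subseteq[B]$.\qed
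\end{proof}

A common way to relax the subformula property is to admit instances of finitely many schemes, with subformulas of the end formula in place of their atoms (cf.~\cite{CLR}). Call a formula a \emph{$d$-combination over $A$} if it arises from an $\cL$-formula of size at most $d$ by replacing each atom with a subformula of $A$. Nested modalities are permitted.

\begin{corollary}\label{cor:schemes}
Let $\F\subseteq L\subseteq\FCM$. For every schematic calculus sound for $L$ there is a $\delta>0$ such that, for all large even $n$, every proof of $A_n$ has a modal formula that is not a $\lfloor\delta n/\log n\rfloor$-combination over $A_n$. In particular, no finite set of schemes suffices.
\end{corollary}

\begin{proof}
There are $n^{O(d)}$ $d$-combinations over $A_n$. Each subformula of $A_n$ is global or free of modalities, so each modal $d$-combination $M$ has $\nu(M)\leq d$. A proof with only such modal formulas has weight $n^{O(d)}$. By Theorem~\ref{th:F}, $d=\Omega(n/\log n)$.\qed
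\end{proof}

By contrast, the single scheme $\Bet\neg p$ suffices for $\FCM$, by the proof of Proposition~\ref{pr:upper}(c).

We close with two remarks on the hypotheses. First, the bound on the number of premises cannot be dropped. Replace each formula $\Box(A_i\to C)$ in the rule $(\Ob)$ by a further premise $\Theta,A_i\seq\Lambda,C$. Then $(\dagger)$ holds without auxiliary formulas, and every theorem of $\E$ has a proof whose modal formulas are its own subformulas.

Second, we claim no bound on the plain number of modal formulas when nesting is unrestricted. The single formula $\bigvee_{v,b}(B_{v,b}\wedge p_{v,b})$ expresses the relevant disjunction $P_\alpha$ in every model. A conditional with this antecedent stands for $2^n$ flat ones, and this is what the weight accounts for.

\end{document}
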